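# Finding Equilibria of Monotone Markets without Communication in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Each of $d$ sellers sets one price in a bounded interval and observes only the excess supply in her own market. We assume that excess supply is bounded and monotone, as bounded subgradients of a convex potential are. It may be discontinuous, and goods may be complements. The decentralized price adjustments known for this class have running times polynomial in $1/\varepsilon$. We give a deterministic process that finds an $\varepsilon$-equilibrium in $O(d^{12}\log^4(d/\varepsilon))$ rounds without any exchange of messages. Here markets clear approximately, on average over a schedule of prices within $\varepsilon$ of the computed price. The sellers follow a common timetable and must be able to set prices very finely. Their observations may contain adversarial errors of size polynomial in $\varepsilon/d$. The result applies to regulation, trade and auction in the excessive revenue model of Nesterov and Shikhman. Monotonicity cannot be dropped. For a family of discontinuous markets in which each excess supply increases in its own price, a regulator needs $d$ rounds, whereas sellers without communication need $2^{d-2}$ rounds to reach accuracy $2^{-d-4}$.

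**Keywords** Market equilibrium • Price adjustment • Decentralization of prices • Uncoupled dynamics • Monotone operators • Nonsmooth convex optimization • Cutting plane methods

## 1 Introduction

Friedrich Hayek wrote in 1945: "We must look at the price system as such a mechanism for communicating information if we want to understand its real function" [15]. This suggests a quantitative question. A regulator sees the imbalances of all markets, while a seller sees only her own. How much longer do the sellers need to find an equilibrium?

The principle of least revenue of Nesterov and Shikhman [21] gives a precise setting for this question. In their model, excess supply is a subgradient of a convex function $\mathscr E$, the total excessive revenue, and equilibrium prices solve

$$\min_{p\ge 0}\ \mathscr E(p).$$

The function is nonsmooth, and nobody observes its values. Each price setter observes the part of a subgradient that belongs to her own prices. This suffices for a subgradient method, which reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ rounds [21, 22]. A regulator who sees whole subgradients can use cutting planes, and then the number of rounds is polynomial in the dimension and in $\log(1/\varepsilon)$, see [19, 23]. However, a cutting plane method needs all coordinates of the subgradient in order to update any single price.

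Other decentralized processes do not close this exponential gap. Tâtonnement converges linearly under additional assumptions, such as bounds on elasticities [7, 8]. In linear Fisher markets it converges linearly to a neighborhood that depends on the step-size [18]. For Lipschitz continuous monotone maps, uncoupled learning attains the rate $O(1/t)$ [5]. A recent fully distributed process for markets with chores has an $O(\varepsilon^{-2})$ bound [6].

We show that the gap is not a cost of decentralization. Our main result, Theorem 3, can be summarized as follows:

> If excess supply is bounded and monotone on a box of $d$ prices, then sellers who share a timetable and see only their own markets can find an $\varepsilon$-equilibrium in a number of rounds polynomial in $d$ and $\log(1/\varepsilon)$.

We know of no earlier bound of this kind for this class, or even for gradients of smooth convex functions.

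The starting point is simple. Suppose that the excess supply of seller $i$ changes when seller $k$ alone changes her price. If the market repeats these two price vectors, then $k$ can send bits to $i$. If the excess supply does not change, then $i$ has no reason to care about the move. Thus whoever needs to know is able to listen.

There are two obstacles. First, nobody knows which moves are felt by whom, and a seller does not learn that she has been heard. We handle this by a timetable in which every seller who is disturbed by a move still has her turn ahead of her. This part needs no assumption on excess supply (Theorem 2).

Second, if excess supply jumps, then markets can be cleared only by mixing several price vectors. The mixtures chosen by different groups of sellers interact. In general this makes decentralization exponentially expensive (Theorem 5). Monotonicity removes the obstacle: a group can choose its mixture so that it does not feel earlier mixtures, provided that these use much smaller price variations.

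Signalling through actions is an old idea. In decentralized control of known linear systems, stations signal through the plant, and the system is split into strongly connected parts [2, 9]. Encoding information in actions is also familiar from uncoupled learning in games [14] and from multi-player bandits [4]. There the means of signalling is part of the model, since actions or collisions are observed. Here the channels have to be discovered in an unknown discontinuous map.

Section 2 describes the model. Section 3 constructs a method by which a group of sellers with pooled observations clears its own markets robustly. Section 4 removes the pooling, applies the result to the designs of [21], and proves the lower bound. Two technical proofs are given in the Appendix.

**Notation.** We write $[d]=\{1,\dots,d\}$, $Q=[0,1]^d$ and $a_+=\max\{a,0\}$. The coordinates of a vector $p$ are $p^{(i)}$, and $e_i$ is the $i$th unit vector. For $C\subset[d]$ we put $Q_C=[0,1]^C$, and $g_C$ denotes the coordinates of $g$ in $C$. The vector $(u,z)\in Q$ has coordinates $u$ in $C$ and $z$ outside $C$. Unless another norm is indicated, $\|\cdot\|$ is the maximum norm. All constants in $O(\cdot)$ are absolute.

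## 2 Uncoupled Markets

### 2.1 Sellers and Observations

Seller $i\in[d]$ sets the price $p^{(i)}$. After a choice of units, prices lie in $Q$ and excess supply is a map $g:Q\to[-1,1]^d$. We call the market *monotone* if

$$\langle g(p)-g(p'),\,p-p'\rangle\ge0\quad\text{for all }p,p'\in Q. \tag{1}$$

This is the aggregate law of supply and demand. It holds whenever $g$ selects subgradients of a convex function. Continuity is not assumed. Set-valued excess supply is treated in Corollary 2.

In every round the sellers post a vector $p\in Q$. Seller $i$ then receives a *reading* of $g^{(i)}(p)$. This is a multiple of $\nu=2^{-B}$ in $[-1,1]$ that differs from $g^{(i)}(p)$ by at most $\nu$, where $B\ge1$ is an integer. The errors are otherwise arbitrary and may change from round to round. Any measurement with error at most $\nu/2$ can be rounded to a reading.

**Definition 1 (Uncoupled Process).** A price adjustment process is *uncoupled* if each price posted or returned by seller $i$ depends only on $i$, on $d$, on the accuracy parameters, on the number of the round, and on her own earlier readings.

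In particular, a seller never sees the prices of the others. We measure complexity by the number of rounds.

### 2.2 Approximate Equilibria

The *imbalance* of an excess supply $\xi$ at a price $p$ is

$$\Delta(p,\xi)\stackrel{\rm def}{=}\max_{y\in Q}\langle\xi,p-y\rangle=\sum_i\Big[p^{(i)}\big(\xi^{(i)}\big)_++\big(1-p^{(i)}\big)\big(-\xi^{(i)}\big)_+\Big]. \tag{2}$$

It vanishes exactly if oversupplied goods are free and overdemanded goods have the maximal price. We denote the $i$th summand by $\Delta_i$, and we use the same definition on $Q_C$. Each $\Delta_i$ is nonnegative. It is 1-Lipschitz in $\xi^{(i)}$, and also in $p^{(i)}$ when $|\xi^{(i)}|\le1$.

If $g$ is discontinuous, then $\Delta(p,g(p))$ may be large for every $p$. As in [21], we therefore clear markets on average.

**Definition 2 (Approximate Equilibrium).** A *schedule* consists of prices $p_1,\dots,p_N\in Q$ and a probability vector $w\in\mathbb R^N$. A price $\bar p\in Q$ together with a schedule is an *$\varepsilon$-equilibrium* if

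$$\|p_b-\bar p\|\le\varepsilon\quad(b=1,\dots,N),\qquad \Delta\Big(\bar p,\sum_b w_b\,g(p_b)\Big)\le\varepsilon .$$

This is a version of Goldstein's stationarity [12] for a box. Our weights $w$ will be fixed in advance. Hence a seller who knows her own coordinates of the schedule can carry it out by following a public sequence of indices with frequencies $w_b$.

### 2.3 Excessive Revenue Model

We recall what we need from [21]. There are $n$ goods, $K$ producers and $I$ consumers. A *market flow* $a$ lists their participation levels and bundles, and ranges over a convex set. The welfare $\Phi(a)$ is concave, and the aggregate excess supply $s(a)\in\mathbb R^n$ is linear. The total excessive revenue is

$$\mathscr E(p)=\max_a\ \big[\Phi(a)+\langle p,s(a)\rangle\big].$$

Its minimizers over $\mathbb R^n_+$ are the equilibrium prices. Its minimum $\mathscr E^*$ is the largest welfare of a flow with $s(a)\ge0$. Prices can be set in three ways:

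- *Regulation:* there is one price for each good, and $d=n$. We give each of these prices to a separate manager.
- *Trade:* every producer posts $n$ prices, consumers buy at the lowest ones, and $d=nK$.
- *Auction:* every consumer posts $n$ prices, producers sell at the highest ones, and $d=nI$.

An agent who posts $n$ prices acts as $n$ sellers. For posted prices $p\in\mathbb R^d_+$, let $\pi(p)\in\mathbb R^n_+$ be the market price, that is, $p$ itself, the lowest prices, or the highest prices, respectively. By Theorems 1, 7, 10–12 and 14–16 of [21] and their proofs, each design has a convex function $f$ on $\mathbb R^d_+$ with the following properties.

**(E1)** We have $f(p)\ge\mathscr E(\pi(p))$. If all agents post the same minimizer of $\mathscr E$, then $f$ equals $\mathscr E^*$.

**(E2)** Let $a$ be any flow realized at $p$, and let $\xi\in\mathbb R^d$ list the individual excess supplies. Then $\xi\in\partial f(p)$ and $f(p)=\Phi(a)+\langle\xi,p\rangle$.

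**(E3)** The $j$th coordinate of $s(a)$ is the sum of the coordinates of $\xi$ that belong to good $j$.

## 3 Robust Block Method

In this section a block $C$ of sellers pools its readings while all other prices stay fixed. The process of Sect. 4 will have

$$R\stackrel{\rm def}{=}d(2d-1)$$

stages, and it will need a method of the following kind.

**Definition 3 (Block Method).** Fix an integer $q$, a probability vector $w\in\mathbb R^N$, a tolerance $\tau$, and radii $0\le\delta_0\le\dots\le\delta_R$. A *block method* for a class of markets is a deterministic procedure whose input is a nonempty set $C\subset[d]$ and a stage $r\in[R]$. The prices $z$ outside $C$ are fixed and unknown to it. It posts at most $q$ vectors $u\in Q_C$ and receives readings of $g_C(u,z)$. It returns $\bar u,u_1,\dots,u_N\in Q_C$ such that, for every market in the class, every $z$ and all reading errors:

**(B1)** $\|u_b-\bar u\|\le\delta_r$ for all $b$;

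**(B2)** $\Delta\big(\bar u,\sum_b w_b\,g_C(u_b,z_b)\big)\le\tau$ for all outside prices $z_1,\dots,z_N$ with $\|z_b-z\|\le\delta_{r-1}$.

We now construct a block method for monotone markets. Given $\varepsilon\in(0,1/2]$, let $\eta=2^{-\ell}$ be the largest power of two not exceeding $\varepsilon/(18d^2)$. Put

$$\nu=\eta^7,\qquad \delta_r=\eta^{4d(R-r)+1},\qquad N=(d+1)\ell,\qquad w_b\ \text{proportional to}\ \Big(\frac d{d+1}\Big)^{b}. \tag{3}$$

For the rest of this section, $g$ is monotone and $m=|C|$. We write $F(u)=g_C(u,z)$, which is a monotone map on $Q_C$.

The first tool is the accuracy certificate of Nemirovski, Onn and Rothblum [19]. It makes no assumption on the answers.

**Lemma 1 (Certificate).** *Let $P\subset\mathbb R^m$ be a box with nonempty interior and sides at most $D$, and let $\gamma\in(0,1)$. There is a deterministic procedure that chooses points $v_t\in P$, receives after each of them an arbitrary answer $\xi_t\in[-2,2]^m$, and after at most $1+3m\ln(2m/\gamma)$ steps returns a probability vector $\lambda$ with*

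$$\sum_t\lambda_t\langle\xi_t,v_t-v\rangle\le\gamma D\quad\text{for all }v\in P.$$

The next lemma finds a point that is nearly an equilibrium of the block on scales far below the reading error. It uses proximal steps with growing weights, an idea related to the recursive regularization in [1].

**Lemma 2 (Localization).** *With readings of $F$ at $O(d^4\ell)$ points, one can find $\bar u\in Q_C$ such that, for every $\delta\ge\delta_0$,*

$$\langle F(u),\bar u-u\rangle\le3m\eta\delta\quad\text{for all }u\in Q_C\text{ with }\|u-\bar u\|\le\delta. \tag{4}$$

Lemmas 1 and 2 are proved in the Appendix. The third lemma is the source of robustness. By moving only her own price, a seller can make her excess supply insensitive to small changes of *all* prices.

**Lemma 3 (Stabilization).** *Let $x\in Q$, $i\in[d]$ and $\rho\in(0,1]$. With $\ell+2$ readings of $g^{(i)}$, changing only the $i$th price and by at most $\rho$, one can move from $x$ to a point $x'\in Q$ such that*

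$$|g^{(i)}(y)-g^{(i)}(y')|\le4\eta+2\nu\quad\text{for all }y,y'\in Q\text{ within distance }\eta^3\rho\text{ of }x'.$$

*Proof.* Let the $i$th price range over the interval $(1-\rho)x^{(i)}+[0,\rho]$. This interval contains $x^{(i)}$ and lies in $[0,1]$. Take readings at both ends. The increment of the readings is at most 2. Bisect $\ell$ times, keeping the old readings and always choosing a half with the smaller increment. Each step at least halves the upper bound on the increment.

Let $x'$ be the midpoint of the last interval, and let $x^\pm=x'\pm\frac12\eta\rho\,e_i$ be its ends. Then

$$g^{(i)}(x^+)-g^{(i)}(x^-)\le2\eta+2\nu .$$

If $\|y-x'\|\le\eta^3\rho$, then (1) gives

$$0\le\langle g(x^+)-g(y),x^+-y\rangle\le\tfrac12\eta\rho\,\big(g^{(i)}(x^+)-g^{(i)}(y)\big)+2d\eta^3\rho .$$

Hence $g^{(i)}(y)\le g^{(i)}(x^+)+4d\eta^2\le g^{(i)}(x^+)+\eta$. In the same way, $g^{(i)}(y)\ge g^{(i)}(x^-)-\eta$. □

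Different blocks must use the same weights. This is possible by a greedy argument from the theory of discounted repeated games, due to Sorin [24].

**Lemma 4 (Common Weights).** *For every convex combination $\bar\xi=\sum_t\lambda_t\xi_t$ of vectors in $[-1,1]^m$, $m\le d$, there are indices $t(1),\dots,t(N)$ with $\|\sum_bw_b\xi_{t(b)}-\bar\xi\|\le2\eta$.*

*Proof.* By Carathéodory's theorem we may assume that at most $d+1$ coefficients are positive. Put $\omega_b=\frac1{d+1}\big(\frac d{d+1}\big)^{b-1}$. In step $b$, let $t(b)$ be the index of a largest remaining coefficient, and subtract $\omega_b$ from that coefficient. The result is nonnegative, since the coefficients before this step sum to $(d+1)\omega_b$.

After $N$ steps the remaining mass is $\theta=(d/(d+1))^N\le e^{-\ell}\le\eta$. Thus $\bar\xi=(1-\theta)\sum_bw_b\xi_{t(b)}+\theta\xi'$ for some $\xi'\in[-1,1]^m$. □

We combine these tools. Write $C=\{i_1<\dots<i_m\}$ and $\delta=\delta_r$.

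---

**Block Method (BM)**

**1.** Compute $\bar u$ by Lemma 2.

**2.** Run the procedure of Lemma 1 on $Q_C$ with $\gamma=\eta$. Answer its point $v_t$ as follows:

- (a) Start from the block price $\bar u+\frac\delta2(v_t-\bar u)$.
- (b) For $k=1,\dots,m$, apply Lemma 3 to seller $i_k$ with $\rho=\eta^{4k-3}\delta$. Call the resulting block price $\tilde u_t$.
- (c) Take as $\xi_t$ a reading of $F(\tilde u_t)$.

**3.** Apply Lemma 4 to $\sum_t\lambda_t\xi_t$. Return $\bar u$ and $u_b=\tilde u_{t(b)}$, $b=1,\dots,N$.

---

The hierarchy of scales in Step 2(b) resembles lexicographic differentiation [20]. Cutting planes have been used to find Goldstein stationary points in [11].

**Theorem 1 (Block Method for Monotone Markets).** *With the parameters (3), (BM) is a block method for all monotone markets, with $\tau=17d\eta$ and $q=O(d^4\ell^2)$.*

*Proof.* Step 1 posts $O(d^4\ell)$ vectors. Step 2 answers $O(d\ell)$ points, each with at most $d(\ell+2)+1$ postings. This gives the bound on $q$.

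**On (B1):** Stabilization moves every coordinate by at most $\eta\delta$. Therefore

$$\tilde u_t=\bar u+\tfrac\delta2(v_t-\bar u)+\zeta_t,\qquad\|\zeta_t\|\le\eta\delta,$$

and $\|\tilde u_t-\bar u\|\le\delta$.

**On (B2):** We have $\bar u-v_t=\frac2\delta(\bar u-\tilde u_t+\zeta_t)$. By (4),

$$\langle\xi_t,\bar u-v_t\rangle\le\langle F(\tilde u_t),\bar u-v_t\rangle+m\nu\le\tfrac2\delta(3m\eta\delta+m\eta\delta)+m\nu\le9m\eta .$$

Average this with the weights $\lambda_t$ and add the inequality of Lemma 1. We obtain $\Delta(\bar u,\sum_t\lambda_t\xi_t)\le10m\eta$. Lemma 4 then gives

$$\Delta\Big(\bar u,\sum_bw_b\xi_{t(b)}\Big)\le12m\eta. \tag{5}$$

Fix $t$ and $k$, and let $x'\in Q$ be the point reached just after seller $i_k$ has been stabilized. Lemma 3 controls $g^{(i_k)}$ within distance $\eta^{4k}\delta$ of $x'$. The later members of $C$ move their prices by at most $\eta^{4k+1}\delta$. Moreover, $\delta_{r-1}=\eta^{4d}\delta\le\eta^{4k}\delta$.

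Thus both $(\tilde u_t,z)$ and $(\tilde u_t,z')$ lie in the controlled region whenever $\|z'-z\|\le\delta_{r-1}$. It follows that

$$\|g_C(\tilde u_t,z')-\xi_t\|\le4\eta+3\nu\le5\eta .$$

Together with (5), this proves (B2) with tolerance $17m\eta$. □

## 4 Decentralization of Prices

### 4.1 Channels

In this subsection and in Theorem 2, the map $g$ and the reading error $\nu$ are arbitrary.

A *channel with speaker $k$* is a pair of price vectors $(y,y')$ that were posted in two specified rounds and agree outside coordinate $k$. The timetable fixes these rounds and the speaker in advance. Each seller stores her own coordinates of $y$ and $y'$, together with her two readings.

Seller $i$ *hears* the channel if her two readings differ by more than $4\nu$. If she does not hear it, then

$$|g^{(i)}(y)-g^{(i)}(y')|\le6\nu. \tag{6}$$

Nobody hears a channel with $y=y'$.

Let $\Gamma$ be the directed graph on $[d]$ with an arc $k\to i$ whenever $i$ hears some recorded channel with speaker $k$. A seller knows her incoming arcs, but in general not her outgoing ones. Let $A_i$ be the set of vertices from which $i$ can be reached, including $i$ itself. Let $C_i\subset A_i$ be the strongly connected component of $i$.

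**Lemma 5 (Flooding).** *Suppose that $H$ channels have been recorded and that each seller holds a message of $M$ bits. In $d^2(M+1)H$ rounds of an uncoupled process, every seller $i$ learns the messages of all sellers in $A_i$.*

*Proof.* Replay the channels in order, one per round. In the round of $(y,y')$, everybody except the speaker $k$ posts her stored price. The speaker posts $y^{(k)}$ to send 0 and $y'^{(k)}$ to send 1.

A new reading is within $2\nu$ of the stored reading for the vector that was actually posted. A seller who hears the channel therefore identifies the bit. So in $H$ rounds every seller sends one bit to all her out-neighbors.

Each seller keeps a table with $d$ entries, each consisting of a message and a flag that shows whether the message is known. She sends the whole table and merges the tables she receives. After $d$ repetitions, every message has travelled along all shortest paths from its author. □

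If the messages are the lists of incoming arcs, then seller $i$ learns the subgraph on $A_i$. The set $A_i$ is a union of components of $\Gamma$. She can therefore compute $C_i$, her *height* $h_i$ and her *turn* $r_i$, defined by

$$h_i\stackrel{\rm def}{=}\sum_{\text{components }C\subset A_i}(2|C|-1),\qquad r_i\stackrel{\rm def}{=}(h_i-1)d+\min C_i .$$

We have $1\le h_i\le2d-1$ and $1\le r_i\le R$. Two sellers have the same turn exactly if they lie in the same component. A strictly larger height means a later turn.

**Lemma 6 (Turns).** *Let arcs be added to $\Gamma$, and mark the new quantities by primes.*

(i) *We have $r_i'\ge r_i$ for all $i$.*

(ii) *If the new graph has an arc $k\to i$ and $i\notin C_k$, then $r_i'>r_k$.*

*Proof.* The set $A_i$ can only grow. When $j$ components merge, the sum of their terms $2|C|-1$ increases by $j-1$. Hence $h_i'\ge h_i$, with strict inequality if $C_i'\ne C_i$. This proves (i).

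For (ii), suppose first that $i\in C_k'$. Then $C_k'\ne C_k$, so $h_i'=h_k'>h_k$. Otherwise $A_i'$ contains $A_k'$ and the further component $C_i'$, so $h_i'>h_k'\ge h_k$. In both cases $r_i'>r_k$. □

### 4.2 Price Adjustment

Let a block method be given. The sellers maintain a price $\bar p$ and a schedule $p_1,\dots,p_N$ with the weights $w$. Each seller knows only her own coordinates. Initially all these vectors are zero, no channel is recorded, and $r_i=i$.

---

**Pricing via Channels (CHA)**

For $r=1,\dots,R$, let $C=\{i:r_i=r\}$ and perform the following steps.

**1.** *The block clears its markets.* Repeat $q$ times:

- (a) Members of $C$ post the next vector of the block method with input $(C,r)$. Every other seller posts her coordinate of $\bar p$.
- (b) All sellers flood their readings from this round.

Let $\bar p^+$ and $p_b^+$ be obtained from $\bar p$ and $p_b$ by replacing the coordinates in $C$ with the outputs $\bar u$ and $u_b$.

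**2.** *The new schedule is introduced one price at a time.* For each $b$, post $y_{b,0},\dots,y_{b,d}$, where $y_{b,k}$ takes its first $k$ coordinates from $p_b^+$ and the others from $p_b$. For $k\in[d]$, record $(y_{b,k-1},y_{b,k})$ as a channel with speaker $k$. Then replace $\bar p,p_b$ by $\bar p^+,p_b^+$.

**3.** *The turns are updated.* All sellers flood their lists of incoming arcs and recompute $C_i$ and $r_i$.

---

The set $C$ is either empty or a component of $\Gamma$. By Lemma 5, each of its members receives the readings of all members. So they all run identical copies of the block method. If that method stops early, or if $C$ is empty, the remaining rounds are filled with $\bar p$.

The number of recorded channels and the length of every step are fixed in advance. Hence (CHA) is an uncoupled process.

**Theorem 2 (Decentralization).** *Suppose that a class of markets has a block method. For every market in this class, (CHA) stops after $O\big(d^7N(qB+d)\big)$ rounds with*

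$$\|p_b-\bar p\|\le\delta_R\quad(b=1,\dots,N),\qquad\Delta\Big(\bar p,\sum_bw_b\,g(p_b)\Big)\le d\tau+12d^4\nu .$$

*Proof.* Write $\bar g=\sum_bw_bg(p_b)$ for the current schedule. We show by induction that the following hold after stage $r$, with the updated turns:

$$\|p_b-\bar p\|\le\delta_r\quad\text{for all }b, \tag{7}$$

$$\Delta_i(\bar p,\bar g)\le\tau+6d\nu r\quad\text{for all }i\text{ with }r_i\le r. \tag{8}$$

Both statements are trivial for $r=0$. In stage $r$, (7) follows from (B1) and $\delta_{r-1}\le\delta_r$.

For (8), let $r_i$ and $r_i'$ be the turns of seller $i$ before and after the stage, and assume $r_i'\le r$. By Lemma 6(i), $r_i\le r$.

*Case $r_i=r$.* Then $i\in C$. The block method was run with $z$ equal to the coordinates of $\bar p$ outside $C$. By (7) for stage $r-1$, the coordinates of each $p_b$ outside $C$ are within $\delta_{r-1}$ of $z$. Thus (B2) applies to the new schedule. Since all summands in (2) are nonnegative, $\Delta_i\le\tau$.

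*Case $r_i<r$.* Then $i\notin C$, and she satisfied (8) after stage $r-1$. We claim that she hears none of the new channels. If the speaker $k$ is not in $C$, then the two vectors of the channel coincide. If $k\in C$ and $i$ heard the channel, then Lemma 6(ii) would give $r_i'>r_k=r$, contrary to our assumption.

Now apply (6) along $p_b=y_{b,0},\dots,y_{b,d}=p_b^+$. This gives $|g^{(i)}(p_b^+)-g^{(i)}(p_b)|\le6d\nu$ for every $b$. The price $\bar p^{(i)}$ has not changed. So $\Delta_i$ grows by at most $6d\nu$, and (8) follows.

All turns are at most $R$. Hence (8) holds for every seller after the last stage. Summing over $i$ and using $R\le2d^2$ gives the bound on the imbalance.

It remains to count rounds. At most $RdN\le2d^3N$ channels are recorded, so flooding $M$-bit messages takes $O(d^5NM)$ rounds. A stage contains $q$ floods with $M=B+2$, one flood with $M=d$, and $q+(d+1)N$ other rounds. There are $R$ stages. □

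If a single price vector can clear the markets, then no robustness is needed. Taking $N=1$ and $\delta_r=0$, we obtain a statement that requires neither monotonicity nor a potential.

**Corollary 1 (Simulation of a Regulator).** *Consider any class of markets. Suppose that a deterministic regulator, for every block $C$ and all unknown fixed outside prices $z$, finds $u$ with $\Delta(u,g_C(u,z))\le\tau$ from readings at $q$ price vectors. Then an uncoupled process finds $p$ with $\Delta(p,g(p))\le d\tau+12d^4\nu$ in $O(d^7(qB+d))$ rounds.*

Theorems 1 and 2 together give the main result.

**Theorem 3 (Convergence in Monotone Markets).** *Let $\varepsilon\in(0,1/2]$, and let the readings have the error $\nu$ from (3), which exceeds $(\varepsilon/(36d^2))^7$. There is a deterministic uncoupled process that, for every monotone $g:Q\to[-1,1]^d$, stops after*

$$O\big(d^{12}\log^4(d/\varepsilon)\big)$$

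*rounds with every seller knowing her coordinates of an $\varepsilon$-equilibrium. The schedule has $O(d\log(d/\varepsilon))$ prices, and its weights depend only on $d$ and $\varepsilon$.*

*Proof.* Run (CHA) with (BM). We have $\delta_R=\eta\le\varepsilon$ and

$$d\tau+12d^4\nu=17d^2\eta+12d^4\eta^7\le18d^2\eta\le\varepsilon .$$

Further, $N=O(d\ell)$, $q=O(d^4\ell^2)$ and $B=7\ell$, where $\ell=O(\log(d/\varepsilon))$. □

Indifferent agents may react differently when a price is repeated, which could destroy a channel. One random number per seller prevents this.

**Corollary 2 (Arbitrary Tie-Breaking).** *Let $G$ be a monotone set-valued map on $Q$ with nonempty values in $[-1,1]^d$. Suppose that in each round the excess supply is an arbitrary element of $G(p)$, and that the readings are as accurate as Theorem 3 requires for $\varepsilon/2$. If each seller draws one private random number, then with probability one they find an $\varepsilon$-equilibrium in $O(d^{12}\log^4(d/\varepsilon))$ rounds, and $G$ is single-valued at the prices of its schedule.*

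*Proof.* Seller $i$ draws $\zeta^{(i)}$ uniformly from $[0,1]$. Put $\theta=\varepsilon/(2d)$ and $\psi(p)=(1-\theta)p+\theta\zeta$. The sellers run the process of Theorem 3 with accuracy $\varepsilon/2$, but post $\psi(p)$ whenever it prescribes $p$.

There are only finitely many sequences of readings. So all vectors that this process can prescribe or return lie in a finite set that does not depend on $\zeta$. A monotone map on $\mathbb R^d$ is multi-valued only on a set of Lebesgue measure zero [25]. Hence, with probability one, $G$ is single-valued on the image of that finite set under $\psi$.

The run is then a run of Theorem 3 on the monotone map $g\circ\psi$, where $g$ is any fixed selection of $G$. Apply $\psi$ to its output. This does not increase distances, and it increases the imbalance by at most $d\theta=\varepsilon/2$. □

*Remark 1 (Local Computations).* We prove Lemma 1 with centers of gravity, which are expensive to compute. The ellipsoid method with certificates [19] can be used instead. It takes $O(d)$ times as many steps and needs only polynomially many arithmetic operations.

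### 4.3 Regulation, Trade and Auction

We return to the model of Sect. 2.3. Assume that the agents know a price cap $\bar P$ such that $\mathscr E$ has a minimizer in $[0,\bar P/2]^n$. Assume also that they know a bound $L$ on the absolute values of the individual excess supplies. Such numbers exist in every productive market of [21].

**Theorem 4 (Convergence in the Excessive Revenue Model).** *Let $\varepsilon\in(0,1/2]$. In each of the three designs there is a randomized uncoupled process that stops after $O(d^{12}\log^4(d/\varepsilon))$ rounds with a price $\bar p$ and a schedule. With probability one, however ties are broken, the average flow $\bar a$ of the schedule satisfies*

$$\mathscr E(\pi(\bar p))-\mathscr E^*\le\varepsilon L\bar P,\qquad\Phi(\bar a)\ge\mathscr E^*-\varepsilon L\bar P,\qquad s(\bar a)^{(j)}\ge-\varepsilon L\quad(j\in[n]).$$

*Proof.* By (E2), the possible excess supplies form a monotone set-valued map. Measure prices in units of $\bar P$ and quantities in units of $L$. Apply Corollary 2 with accuracy $\varepsilon_0=\varepsilon/(4d^2)$.

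Return to the original units. Let $a_b$ and $\xi_b$ be the flow and the excess supply at $p_b$, and let $\bar\xi=\sum_bw_b\xi_b$. By Definition 2, for all $y\in[0,\bar P]^d$,

$$\sum_bw_b\langle\xi_b,p_b-y\rangle\le(d+1)\varepsilon_0L\bar P\le\gamma\stackrel{\rm def}{=}\frac{\varepsilon L\bar P}{2d}. \tag{9}$$

By (E1), $f$ has a minimizer $p^*\in[0,\bar P/2]^d$, and $f(p^*)=\mathscr E^*$. We make three choices of $y$.

For $y=p^*$, convexity gives $\sum_bw_bf(p_b)\le\mathscr E^*+\gamma$. Also $f(\bar p)\le f(p_b)+d\varepsilon_0L\bar P\le f(p_b)+\gamma$. With (E1), this proves the first inequality.

For $y=0$, (E2) and the concavity of $\Phi$ give

$$\Phi(\bar a)\ge\sum_bw_b\big[f(p_b)-\langle\xi_b,p_b\rangle\big]\ge\mathscr E^*-\gamma .$$

For $y=p^*+\frac12\bar Pe_i$, we use $\langle\xi_b,p_b-p^*\rangle\ge0$ in (9) and obtain $\bar\xi^{(i)}\ge-2\gamma/\bar P=-\varepsilon L/d$. The last inequality of the theorem now follows from (E3). □

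The bound on $f(\bar p)$ uses only that $f$ is convex with bounded subgradients. Thus any such function can be minimized on a box, in polynomially many rounds, by agents who each see one coordinate of a subgradient.

### 4.4 Markets without Monotonicity

Corollary 1 needs no monotonicity, so one may ask whether Theorem 3 extends to all markets that are easy for a regulator. It does not, even if each market obeys the law of supply and demand separately.

**Theorem 5 (Cost of Decentralization without Monotonicity).** *Let $d\ge2$ and $\varepsilon=2^{-d-4}$. There is a family of $2^d$ discontinuous maps $g:Q\to[-1,1]^d$, with each $g^{(i)}$ strictly increasing in $p^{(i)}$, such that the following hold for exact observations.*

(i) *A regulator finds an $\varepsilon$-equilibrium in $d$ rounds.*

(ii) *Suppose that an uncoupled process, possibly with shared randomness, returns the price $\bar p$ of some $\varepsilon$-equilibrium with probability at least $3/4$ for every map in the family. Then it needs at least $2^{d-2}=1/(64\varepsilon)$ rounds.*

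*Proof.* Write $x^{(i)}=p^{(i)}-\frac12$, and define $\bar x$ and $x_b$ likewise. Let $\operatorname{sg}(t)=1$ for $t\ge0$, and $\operatorname{sg}(t)=-1$ otherwise. For $\sigma\in\{-1,1\}^d$, let $\chi_k(p)=1$ if $\operatorname{sg}(x^{(j)})=\sigma_j$ for all $j<k$, and $\chi_k(p)=0$ otherwise. Define

$$g^{(k)}(p)=\tfrac12\big(x^{(k)}+\chi_k(p)\operatorname{sg}(x^{(k)})\big)\quad(k<d),\qquad g^{(d)}(p)=x^{(d)}-\tfrac12\sigma_d\,\chi_d(p).$$

**1.** In round $k$, the regulator posts $x^{(j)}=\sigma_j/2$ for $j<k$ and $x^{(j)}=0$ for $j\ge k$. For $k<d$, we have $g^{(k+1)}\neq0$ exactly if $\sigma_k=1$. In round $d$, the value of $g^{(d)}$ reveals $\sigma_d$.

The regulator returns $\bar x=\sigma_d2^{-d}e_d$. The schedule is uniform over the points obtained by adding $\pm\varepsilon$ to each of the first $d-1$ coordinates. Its average excess supply is zero. This proves (i).

**2.** We claim that every $\varepsilon$-equilibrium satisfies $\sigma_d\bar x^{(d)}>0$. Put $\bar g=\sum_bw_bg(p_b)$ and $\mu_k=\sum_bw_b\chi_k(p_b)$. We first show by induction that

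$$\mu_k\ge2^{1-k}-10\varepsilon\quad(k\in[d]). \tag{10}$$

We have $\mu_1=1$. Assume (10) for some $k<d$, so that $\mu_k\ge22\varepsilon$.

If $|\bar x^{(k)}|>\varepsilon$, then all $x_b^{(k)}$ have the sign of $\bar x^{(k)}$. In that case $\bar g^{(k)}$ has this sign too, and $|\bar g^{(k)}|\ge\mu_k/2$. This gives $\Delta_k\ge\mu_k/4>\varepsilon$, which is impossible.

Hence $|\bar x^{(k)}|\le\varepsilon$. Then $\bar p^{(k)}\in[\frac14,\frac34]$, and $\Delta_k\le\varepsilon$ implies $|\bar g^{(k)}|\le4\varepsilon$. Since

$$2\bar g^{(k)}=\sum_bw_bx_b^{(k)}+\sigma_k(2\mu_{k+1}-\mu_k),$$

we obtain $|2\mu_{k+1}-\mu_k|\le10\varepsilon$. This proves (10) for $k+1$.

In particular, $\mu_d\ge22\varepsilon$. If $\sigma_d\bar x^{(d)}\le0$, then $\sigma_d\bar g^{(d)}\le\varepsilon-\mu_d/2\le-10\varepsilon$, and so $\Delta_d\ge5\varepsilon$. The claim follows.

**3.** Fix the random choices of an uncoupled process with $T$ rounds. For $k<d$, the observations of seller $k$ depend only on $\sigma_1,\dots,\sigma_{k-1}$ and on the prices of sellers $1,\dots,k$. By induction, all her prices are functions of $\sigma_1,\dots,\sigma_{k-1}$.

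Consequently, in any given round, $\chi_d=1$ holds for exactly one vector $(\sigma_1,\dots,\sigma_{d-1})$. For all but at most $T$ of these $2^{d-1}$ vectors, seller $d$ therefore observes nothing but her own price. Her output is then independent of $\sigma_d$, and by the claim it is wrong for at least one value of $\sigma_d$.

For uniformly random $\sigma$, the probability of success is thus at most $\frac12+T2^{-d}$. This proves (ii). □

## 5 Conclusions

We compared a regulator with sellers who see only their own markets. The outcome depends on how markets can be cleared:

- *By a single price vector.* If a deterministic regulator can clear every block in this way from inexact readings, then the sellers lose only a polynomial factor in time.
- *On average, under monotonicity.* The sellers need only polynomially many rounds in $d$ and $\log(1/\varepsilon)$. This covers all three designs of the excessive revenue model.
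- *On average, without monotonicity.* The sellers may need exponentially more rounds than the regulator.

Our process shows how much information prices can carry, and it is not meant as a description of actual behavior. The sellers cooperate on a common timetable and vary prices on scales as small as $\eta^{O(d^3)}$. Unlike those in [21], the posted prices jump until the process ends. The exponent 12 is not optimized, so the improvement over subgradient methods appears only at high accuracy. We do not know whether Theorem 3 remains true on a price grid of mesh polynomial in $\varepsilon/d$.

## Appendix

*Proof of Lemma 1.* Put $P_1=P$, and let $v_t$ be the center of gravity of $P_t$. If $\xi_t=0$, stop and put all weight on $t$. Otherwise let

$$P_{t+1}=\{v\in P_t:\langle\xi_t,v_t-v\rangle\ge0\}.$$

By Grünbaum's inequality [13], each step multiplies the volume by at most $1-1/e<e^{-1/3}$. Put $\theta=\gamma/(2m)$ and $S=1+\lfloor3m\ln(1/\theta)\rfloor$. Then $\operatorname{vol}P_{S+1}<\theta^m\operatorname{vol}P$.

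Suppose that some $v\in P$ satisfies $\langle\xi_t,v_t-v\rangle>\gamma D$ for all $t\le S$. Every $v'\in(1-\theta)v+\theta P$ has $|\langle\xi_t,v'-v\rangle|\le2m\theta D=\gamma D$. So this set, of volume $\theta^m\operatorname{vol}P$, lies in $P_{S+1}$, which is a contradiction.

Hence $\max_{v\in P}\min_t\langle\xi_t,v_t-v\rangle\le\gamma D$. The minimax theorem provides $\lambda$. □

*Proof of Lemma 2.* Let $\mathcal N$ be the normal cone map of $Q_C$. Extend the monotone map $F+\mathcal N$ to a maximal monotone operator $\mathcal M$ on $\mathbb R^m$. It is used only in the analysis. Note that $F(v)\in\mathcal M(v)$ for $v\in Q_C$.

The domain of $\mathcal M$ is $Q_C$. Indeed, let $y\in\mathcal M(x)$, and let $x'$ be the projection of $x$ onto $Q_C$. Then $\langle y-F(x')-t(x-x'),x-x'\rangle\ge0$ for all $t\ge0$, so $x=x'$.

We use two standard facts [3, Chap. 21]. A maximal monotone operator with bounded domain has a zero. By Minty's theorem, for all $c$ and $\alpha>0$ there is an $x$ with $\alpha(c-x)\in\mathcal M(x)$.

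Put $J=8d^3$ and $\varrho_k=\eta^{k-1}$. We compute points $c_0,\dots,c_J\in Q_C$ for which there exist $x_k\in Q_C$ and $y_k\in\mathcal M(x_k)$ with

$$\|c_k-x_k\|_2\le\varrho_k,\qquad\|y_k\|_2\le k\eta/J. \tag{11}$$

For $k=0$, take $c_0=0$, $y_0=0$, and a zero $x_0$ of $\mathcal M$. Then (11) holds because $\sqrt m\le1/\eta$.

Assume (11) for some $k<J$, and put $\alpha=\eta/(J\varrho_k)$. Choose $x_{k+1}$ such that

$$y_{k+1}\stackrel{\rm def}{=}\alpha(c_k-x_{k+1})\in\mathcal M(x_{k+1}).$$

Write $a=x_{k+1}-c_k$, $a'=x_k-c_k$ and $a''=-y_k/\alpha$. Monotonicity of $\mathcal M$ gives $\langle a-a',a-a''\rangle\le0$. Thus $a$ lies in the Euclidean ball with diameter $[a',a'']$, and

$$\|a\|_2\le\|a'\|_2+\|a''\|_2\le(k+1)\varrho_k .$$

This proves the second bound in (11) for $k+1$. It also shows that $x_{k+1}$ lies in the known box

$$P=\{v\in Q_C:\|v-c_k\|\le(k+1)\varrho_k\},$$

whose sides are at most $D=2J\varrho_k$.

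Run Lemma 1 on $P$ with $\gamma=\nu$. Answer $v_t$ by a reading of $F(v_t)$ plus $\alpha(v_t-c_k)$. This answer lies in $[-2,2]^m$. Put $c_{k+1}=\sum_t\lambda_tv_t$. By monotonicity,

$$\langle F(v_t)+\alpha(v_t-c_k),\,v_t-x_{k+1}\rangle=\langle F(v_t)-y_{k+1},\,v_t-x_{k+1}\rangle+\alpha\|v_t-x_{k+1}\|_2^2\ge\alpha\|v_t-x_{k+1}\|_2^2 .$$

The reading error changes the left-hand side by at most $m\nu D$. Averaging with the weights $\lambda_t$, we obtain

$$\|c_{k+1}-x_{k+1}\|_2^2\le\frac{(m+1)\nu D}{\alpha}\le4dJ^2\eta^6\varrho_k^2\le\eta^2\varrho_k^2=\varrho_{k+1}^2 .$$

Here we used $4dJ^2=256d^7\le\eta^{-4}$. This completes the induction. Each of the $J$ steps posts $O(d\ell)$ vectors.

Return $\bar u=c_J$. Since $4dR=8d^3-4d^2$, we have $\varrho_J\le\eta^{4dR+2}=\eta\delta_0$. Let $\delta\ge\delta_0$, and let $u\in Q_C$ satisfy $\|u-\bar u\|\le\delta$. Using $\langle F(u)-y_J,x_J-u\rangle\le0$ and (11), we conclude that

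$$\langle F(u),\bar u-u\rangle\le\langle F(u),\bar u-x_J\rangle+\langle y_J,x_J-u\rangle\le\sqrt m\,\varrho_J+\eta\big(\varrho_J+\sqrt m\,\delta\big)\le3m\eta\delta .$$

□
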